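# An Elementary Route to an ε-Global Solution of a Fractional Quadratic Problem over an Ellipsoidal Shell or Cylinder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a ratio of two possibly indefinite quadratic functions over an ellipsoidal shell or a possibly degenerate ellipsoid. The denominator is assumed to be bounded below by a positive number on the feasible set. Beck, Ben-Tal and Teboulle showed that an $\epsilon$-global solution can be found with effort $O(n^3\log\epsilon^{-1})$, assuming in the degenerate case that the denominator is strongly convex. We give a short, self-contained proof that treats both feasible sets together. A single loop shrinks a triangle in the plane, and the solution is then found on a line through two points met along the way. The proof needs no eigenvalues, secular equation or duality theorem, and has no separate "hard case". The bound counts exact real operations, including square roots. Strong convexity can be replaced by any known lower bound on the optimal value.

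## 1 Introduction

This paper concerns the fractional problem

$$\alpha^*=\inf_{x\in\mathcal F} f(x),\qquad f(x)=\frac{f_1(x)}{f_2(x)},\tag{1}$$

where $f_i(x)=x^TA_ix-2b_i^Tx+c_i$ and $A_1,A_2$ are arbitrary symmetric $n\times n$ matrices. The feasible set is one of

$$\mathcal F_1=\{x: L^2\le x^TTx\le U^2\},\qquad \mathcal F_2=\{x: x^TBx\le U^2\},$$

with $T\succ0$, $B\succeq0$ and $U>L\ge0$. The denominator is bounded below on $\mathcal F$ by a positive number. The best known instance is the Regularized Total Least Squares (RTLS) problem.

Although (1) is nonconvex, Beck, Ben-Tal and Teboulle [1] showed that a point $x\in\mathcal F$ with $f(x)\le\alpha^*+\epsilon$ can be computed with effort $O(n^3\log\epsilon^{-1})$. For singular $B$ they assume $A_2\succ0$. Using Dinkelbach's reduction [4], they bisect on $\alpha$ and minimize $f_1-\alpha f_2$ over $\mathcal F$ at each step. Each subproblem is diagonalized, convexified as in [3], dualized, and reduced to secular equations. Singular $B$ requires a second analysis, based on the S-lemma, Finsler's theorem and simultaneous diagonalization.

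We know of three other approaches.

- The trust region optimality conditions [7, 10] can replace the convexification. They have a short proof, but an algorithm built on them must still deal with the null space of $B$, run an inner root finder, control its error, and treat the hard case.
- The value $\alpha^*$ can be computed by semidefinite programming [2, 8]. This calls for a version of the S-lemma, a semidefinite solver, and a procedure to recover $x$.
- For a quadratic objective on an ellipsoid, Hazan and Koren [6] avoid the hard case by recovering a solution from the vectors generated in a dual search. They nest two bisections around an eigenvalue oracle, apply a minimax theorem to a semidefinite relaxation, and round as in [11]. See [12] for a linear-time algorithm for ratios.

Our proof is closest to the third approach, but it has only one loop and never solves a constrained subproblem. All the nonconvexity is handled by Lemma 4.1, which is proved by factoring a quadratic in one variable. The remaining tools are completion of squares and an area estimate for triangles. Given a lower bound on $\alpha^*$, which we compute under the assumptions of [1], we obtain the $O(n^3\log\epsilon^{-1})$ bound. Lemma 4.1 also yields the one-variable convex problems and the solution formulas of [1, Theorems 4.1 and 4.2].

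Several ingredients are borrowed. Duals in the two variables that we search over appear in [8]. Recovering a primal point from dual cuts is a standard device, used in [6]. The triangle update is the planar case of the method of Yamnitsky and Levin [14]. Lemma 4.1 is a finite, constructive form of the S-lemma with interval bounds (see [13]). Its two devices, taking an extremal ratio as the multiplier and restricting to two points, are classical in this subject; see the survey [9] and the rotation in [11]. Our contribution is to show that this finite form, combined with an area argument, proves the whole theorem.

Throughout, a *quadratic* is a polynomial of degree at most two. An *operation* is an exact arithmetic operation, comparison or square root of real numbers. As in [1], the notation $O(n^3\log\epsilon^{-1})$ hides a data-dependent constant inside the logarithm; ours is given in (6). We make no claim about bit complexity or rounding errors.

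Section 2 recalls the RTLS problem. Section 3 describes the loop, and Section 4 proves the main results. Section 5 specializes the algorithm to RTLS. The appendix proves the two standard tools.

## 2 The RTLS Problem

Given a matrix $A$ and a vector $b$, the RTLS problem is to minimize the squared Frobenius norm of $(E,e)$ subject to $(A+E)x=b+e$ and $x\in\mathcal F_2$. For fixed $x$, the equation prescribes the inner product of each row of $(E,e)$ with $(x^T,-1)$. The shortest such row is a multiple of $(x^T,-1)$. This gives the familiar formulation [1, 5]

$$\inf_{x\in\mathcal F_2}\frac{\|Ax-b\|^2}{\|x\|^2+1},\tag{2}$$

which has the form (1).

## 3 A Schematic Algorithm

We use only the following description of the feasible set. There are a quadratic $g$, a point $x_0$ and a number $\gamma\ge1$ such that

$$\mathcal F=\{x:|g(x)|\le1\},\qquad g(x_0)=0,\qquad g\ge1-\gamma\ \text{ on }\mathbb R^n.\tag{3}$$

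For $\mathcal F_2$, take $g(x)=x^TBx/U^2$, $x_0=0$ and $\gamma=1$. For $\mathcal F_1$, take

$$g(x)=\frac{2x^TTx-L^2-U^2}{U^2-L^2},\qquad x_0=\sqrt{\frac{L^2+U^2}{2T_{11}}}\,e_1,\qquad\gamma=\frac{2U^2}{U^2-L^2}.$$

**Assumption 1** Numbers $N>0$ and $m$ are given such that $f_2\ge N$ and $f\ge m$ on $\mathcal F$.

Subsection 4.3 supplies these numbers under the hypotheses of [1]. We do not assume that the infimum in (1) is attained. Put $M=f(x_0)$ and

$$\Lambda(x;\alpha,t)=f_1(x)-\alpha f_2(x)+tg(x)-|t|.$$

This function is quadratic in $x$ and concave in $(\alpha,t)$. Since $tg-|t|\le0$ on $\mathcal F$, we have the following.

**Observation:** If $\Lambda(x;\alpha,t)\ge0$ for all $x\in\mathbb R^n$, then $\alpha\le\alpha^*$.

The algorithm maintains a lower bound $lb$, a finite set $X\subset\mathbb R^n$, and a triangle $\Delta$ that contains the convex set

$$K=\{(\alpha,t):\ \alpha\ge lb,\ \ \Lambda(x;\alpha,t)\ge0\text{ for all }x\in X\}.\tag{4}$$

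The points of $X$ need not be feasible.

**Schematic Algorithm**

**Initial Step:** Set $lb=m$, $X=\{x_0\}$ and

$$\Delta=\{(\alpha,t):\ \alpha\ge m,\ \ |t|\le(M-\alpha)f_2(x_0)\}.$$

**General Step:** Let $(\bar\alpha,\bar t)$ be the centroid of $\Delta$.

1. By completing squares (Lemma A.1), test whether $\Lambda(\cdot\,;\bar\alpha,\bar t)\ge0$ on $\mathbb R^n$.

   (a) If so, replace $lb$ by $\max\{lb,\bar\alpha\}$ and set $a(\alpha,t)=\alpha-\bar\alpha$.

   (b) If not, add to $X$ a point $x$ with $\Lambda(x;\bar\alpha,\bar t)<0$, and set
   $$a(\alpha,t)=f_1(x)-\alpha f_2(x)+tg(x)-\operatorname{sign}(\bar t)\,t.$$

2. In both cases $a$ is a nonzero affine function with $a(\bar\alpha,\bar t)\le0$. Replace $\Delta$ by a triangle that contains $\Delta\cap\{a\ge0\}$ and has at most $8/9$ of the area of $\Delta$ (Lemma A.2).

**Stopping Rule:** Before each general step, stop if

$$\operatorname{area}(\Delta)<\frac{N\epsilon^2}{4\gamma}.\tag{5}$$

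**Output:** $lb$ and $X$.

**Proposition 3.1** *Under (3) and Assumption 1, the algorithm stops after at most $1+2\log_{9/8}\max\{1,C/\epsilon\}$ steps, where*

$$C=2(M-m)\sqrt{\gamma f_2(x_0)/N}.\tag{6}$$

*Each step takes $O(n^3)$ operations. At termination, $lb\le\alpha^*$ and $\operatorname{area}(K)<N\epsilon^2/(4\gamma)$.*

**Proof:** The initial area is $(M-m)^2f_2(x_0)$, which is $C^2/\epsilon^2$ times the threshold in (5). This gives the number of steps, and Lemmas A.1 and A.2 give their cost. The Observation shows that $lb\le\alpha^*$ throughout.

Initially $K=\Delta$. A step can only shrink $K$, and $a\ge0$ on the new $K$: in case (a) because $lb\ge\bar\alpha$, and in case (b) because $a(\alpha,t)\ge\Lambda(x;\alpha,t)$. Hence $K\subseteq\Delta$ throughout. $\square$

## 4 Analysis and Main Results

Subsection 4.1 extracts an $\epsilon$-global solution from $X$. Subsection 4.2 derives the exact solution of the subproblems of [1], which our algorithm does not need. Subsection 4.3 treats the bounds in Assumption 1.

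### 4.1 Recovering a Feasible Point

**Lemma 4.1** *Assume (3). Given a quadratic $h$ and a nonempty finite set $X\subset\mathbb R^n$, one can find in $O(|X|n^2)$ operations either*

1. *a point $w\in\mathcal F$ with $h(w)<0$, or*
2. *a number $t$ such that $h+tg-|t|\ge0$ on $X$.*

**Proof:** If $h\ge0$ on $X$, return $t=0$. If $h$ is negative at a point of $X\cap\mathcal F$, return that point. Otherwise $h$ is negative at a point of $X$ where $|g|>1$. Replacing $(g,t)$ by $(-g,-t)$ if necessary, we may suppose that $g>1$ there. The function $g$ is still bounded on one side. Let

$$t=\max\left\{\frac{-h(x)}{g(x)-1}:\ x\in X,\ g(x)>1\right\}>0,$$

let $y$ attain this maximum, and put $\varphi=h+t(g-1)$. Then $\varphi(y)=0$, and $\varphi\ge0$ on $X\cap\{g>1\}$.

If $\varphi\ge0$ on all of $X$, return $t$. Otherwise choose $z\in X$ with $\varphi(z)<0$, so that $g(z)\le1$. It now suffices to find $w$ with $g(w)=1$ and $\varphi(w)<0$, since then $w\in\mathcal F$ and $h(w)=\varphi(w)$. If $g(z)=1$, take $w=z$.

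If $g(z)<1$, consider the line $x(s)=y+s(z-y)$. The polynomial $g(x(s))-1$ is positive at $0$, negative at $1$, and bounded on one side. It therefore has degree two, with one root $s_1\in(0,1)$ and another root $s_2\notin[0,1]$. Since $\varphi(y)=0>\varphi(z)$, we can write

$$\varphi(x(s))=s\,\psi(s),\qquad\psi\text{ affine},\quad\psi(1)<0.$$

If $\psi(s_1)<0$, take $w=x(s_1)$. Otherwise $\psi$ is strictly decreasing, positive for $s<0$ and negative for $s>1$. Then $s\psi(s)<0$ outside $[0,1]$, and we take $w=x(s_2)$.

The work consists of evaluating $g$ and $h$ on $X$, restricting them to one line, and solving one scalar quadratic equation. $\square$

**Theorem 4.1** *Let $\mathcal F$ be $\mathcal F_1$, $\mathcal F_2$, or any set given in the form (3). Let Assumption 1 hold and let $\epsilon>0$. Run the schematic algorithm, and apply Lemma 4.1 to its output $X$ with each of the two quadratics*

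$$h_\alpha=f_1-\alpha f_2-\tfrac12N\epsilon,\qquad\alpha\in\{lb,\ lb+\tfrac12\epsilon\}.$$

*At least one application returns a point, and any returned point $w$ satisfies*

$$w\in\mathcal F,\qquad lb\le\alpha^*\le f(w)<lb+\epsilon.$$

*The total number of operations is $O(n^3\log(2+C/\epsilon))$, with $C$ as in (6).*

**Proof:** Suppose that both applications return numbers $t_\alpha$. Then $\Lambda(x;\alpha,t_\alpha)\ge N\epsilon/2$ for all $x\in X$. Put $\delta=N\epsilon/(2\gamma)$. For $x\in X$ and $0\le s\le\delta$, (3) gives

$$\Lambda(x;\alpha,t_\alpha+s)\ \ge\ \Lambda(x;\alpha,t_\alpha)+s(g(x)-1)\ \ge\ \tfrac12N\epsilon-s\gamma\ \ge\ 0.$$

Thus $K$ contains both segments $\{\alpha\}\times[t_\alpha,t_\alpha+\delta]$. Being convex, it contains the parallelogram between them, whose area is $\delta\epsilon/2=N\epsilon^2/(4\gamma)$. This contradicts Proposition 3.1.

Hence some application returns $w\in\mathcal F$ with $h_\alpha(w)<0$. Dividing by $f_2(w)\ge N$ gives $f(w)<\alpha+\epsilon/2\le lb+\epsilon$. The operation count follows from Proposition 3.1 and Lemma 4.1, since each step adds at most one point to $X$. $\square$

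### 4.2 Solving the Subproblem Exactly

We have $\alpha\le\alpha^*$ exactly when $h=f_1-\alpha f_2$ is nonnegative on $\mathcal F$. The structural result of [1] reduces the minimization of such an $h$ to a convex problem in one variable. This also follows from Lemma 4.1.

**Theorem 4.2** *Assume (3), and let $h$ be a quadratic for which $\beta=\inf_{\mathcal F}h$ is finite. Then the concave function*

$$d(t)=\inf_{x\in\mathbb R^n}\{h(x)+tg(x)-|t|\}$$

*attains its maximum, and this maximum is $\beta$. For any maximizer $t^*$, a point $x\in\mathcal F$ minimizes $h$ over $\mathcal F$ if and only if it minimizes $h+t^*g$ over $\mathbb R^n$ and satisfies $t^*g(x)=|t^*|$.*

**Proof:** For $x\in\mathcal F$ and any $t$,

$$d(t)\le h(x)+tg(x)-|t|\le h(x),\tag{7}$$

so $d\le\beta$. Consider the closed sets $I_x=\{t:h(x)+tg(x)-|t|\ge\beta\}$ for $x\in\mathbb R^n$. By Lemma 4.1 applied to $h-\beta$, any finitely many of them intersect. Since $I_{x_0}$ is compact, they all have a common point $t$, and $d(t)=\beta$. Finally, $h(x)=\beta$ exactly when both inequalities in (7) are equalities at $t=t^*$. $\square$

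To recover the explicit formulas, use the coordinates provided by the hypotheses of [1, Theorems 4.1 and 4.2]. In these coordinates

$$h=\sum_{j\le r}\lambda_jz_j^2+\sum_{j>r}z_j^2-2\sum_{j=1}^np_jz_j+c,\qquad\lambda_1\ge\dots\ge\lambda_r,$$

and the constraint is $L^2\le S\le U^2$, where $S=\sum_{j\le r}z_j^2$. Here $r=n$ for $\mathcal F_1$ and $L=0$ for $\mathcal F_2$. We take $r\ge1$, since for $r=0$ the solution is $z=p$. A minimizer exists, because $(z_1,\dots,z_r)$ ranges over a compact set and the other variables separate.

Take $g=(2S-L^2-U^2)/(U^2-L^2)$ and $\mu=-2t/(U^2-L^2)$. Then $tg-|t|=-\mu S+\min\{\mu L^2,\mu U^2\}$. Minimizing in each $z_j$ separately, we obtain from Theorem 4.2

$$\beta=c-\sum_{j>r}p_j^2+\max_{\mu\le\lambda_r}\left\{\min\{\mu L^2,\mu U^2\}-\sum_{j\le r}\frac{p_j^2}{\lambda_j-\mu}\right\},\tag{8}$$

where $p_j^2/0$ means $0$ if $p_j=0$ and $+\infty$ otherwise. The ranges $\mu\le0$ and $\mu\ge0$ give problems (D1) and (D2) of [1]. When $L=0$, the expression in braces is nonincreasing for $\mu\ge0$, so the first range suffices.

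If $\mu^*$ solves (8), the minimizers are exactly the feasible points with

$$(\lambda_j-\mu^*)z_j=p_j\ \ (j\le r),\qquad z_j=p_j\ \ (j>r),\qquad\mu^*S=\min\{\mu^*L^2,\mu^*U^2\}.\tag{9}$$

For $\mu^*<\lambda_r$ this gives $z_j=p_j/(\lambda_j-\mu^*)$ for $j\le r$, as in [1].

**Remark 4.1** If $\mu^*=\lambda_r$, as happens for $h=-\|z\|^2$, the quotient formula of [1] contains $0/0$. Conditions (9) remain valid. Among the coordinates $j\le r$ with $\lambda_j=\mu^*$, set all but one to zero. Choose the remaining one so that $S$ is feasible and satisfies the last equation in (9).

### 4.3 Computing the Bounds

In [1], $f_2\ge N>0$ on $\mathcal F$, and either $\mathcal F=\mathcal F_1$, or $\mathcal F=\mathcal F_2$ and $A_2\succ0$. (For $B\succ0$, the set $\mathcal F_2$ is of type $\mathcal F_1$.) In both cases $m$ can be computed in $O(n^3)$ operations.

Put $\rho=\|A_1\|_F+\|b_1\|+|c_1|$, so that $|f_1(x)|\le\rho(1+\|x\|^2)$. We may take $m=-\rho\kappa$ for any $\kappa$ such that $1+\|x\|^2\le\kappa f_2(x)$ on $\mathcal F$.

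**The case $\mathcal F=\mathcal F_1$.** Feasible points satisfy $\|x\|^2\le U^2\operatorname{tr}T^{-1}$, so take

$$\kappa=\frac{1+U^2\operatorname{tr}T^{-1}}{N}.$$

**The case $\mathcal F=\mathcal F_2$ with $A_2\succ0$.** Put $\hat x=A_2^{-1}b_2$ and $\theta=\operatorname{tr}A_2^{-1}$. Then $\|x-\hat x\|^2\le\theta(f_2(x)-f_2(\hat x))$ and $\|x\|^2\le2\|x-\hat x\|^2+2\|\hat x\|^2$, so take

$$\kappa=2\theta+\frac{1+2\|\hat x\|^2+2\theta|f_2(\hat x)|}{N}.$$

If the value of $N$ is not supplied, it can be found at a cost independent of $\epsilon$. Apply Theorem 4.1 to the ratio $f_2/1$, using the above lower bound for this ratio in the first case and $f_2(\hat x)$ in the second. Try the tolerances $1,\frac12,\frac14,\dots$ until $lb$ is at least the tolerance. This occurs once the tolerance is at most $\frac12\inf_{\mathcal F}f_2$. Then $N=lb$ lies between $\frac12\inf_{\mathcal F}f_2$ and $\inf_{\mathcal F}f_2$.

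Theorem 4.1 therefore applies to every instance covered by [1].

## 5 The Algorithm for the RTLS Problem

For problem (2) no bounds need to be computed. Take

$$x_0=0,\qquad N=\gamma=1,\qquad m=0,\qquad M=\|b\|^2.$$

The initial triangle has vertices $(0,\pm\|b\|^2)$ and $(\|b\|^2,0)$. Each step completes squares in

$$\|Ax-b\|^2-\bar\alpha(\|x\|^2+1)+\bar t\,x^TBx/U^2-|\bar t|,$$

and the loop ends when the area falls below $\epsilon^2/4$. This takes at most $1+2\log_{9/8}\max\{1,2\|b\|^2/\epsilon\}$ steps. Two applications of Lemma 4.1 then give a feasible $\epsilon$-global solution. The bound on the number of steps does not involve $A$, $B$ or $U$, and it holds whether or not the infimum is attained.

## Appendix

## A Known Results

**Lemma A.1 (Completion of squares)** *Given a quadratic $q$ on $\mathbb R^n$, one can in $O(n^3)$ operations either verify that $q\ge0$ everywhere or find $x$ with $q(x)<0$.*

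**Proof:** Write $x=(x',x_n)$ and $q(x)=cx_n^2+2x_n\ell(x')+q_0(x')$, with $\ell$ affine. If $c<0$, take $x'=0$. If $c=0$ and $\ell\not\equiv0$, take $x'$ with $\ell(x')\ne0$. In both cases $q(x',\cdot)$ is unbounded below, and solving a scalar inequality gives a negative value.

Otherwise the minimum over $x_n$ is attained at $x_n=-\ell(x')/c$ if $c>0$, and at $x_n=0$ if $c=0$. Substituting this value takes $O(n^2)$ operations and leaves the same question in $n-1$ variables. A point where the reduced quadratic is negative extends to one for $q$ by the same substitution. When no variables remain, we check the sign of a constant. $\square$

**Lemma A.2 (Cutting a triangle [14])** *Let $\Delta$ be a triangle of positive area, and let $a\not\equiv0$ be an affine function that is nonpositive at its centroid. In $O(1)$ operations one can find a possibly degenerate triangle that contains $\Delta\cap\{a\ge0\}$ and has area at most $\frac89\operatorname{area}(\Delta)$.*

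**Proof:** If $a\le0$ on $\Delta$, then $\Delta\cap\{a\ge0\}$ lies in an edge, which we return. Otherwise choose affine coordinates in which $\Delta=\{u,v\ge0,\ u+v\le1\}$ and the origin is a vertex where $a$ is largest. After a positive scaling, $a=1-pu-qv$ with $p,q\ge0$. The centroid condition gives $p+q\ge3$.

Adding three times the inequality $u+v\le1$ to $pu+qv\le1$ shows that $\Delta\cap\{a\ge0\}$ lies in the triangle

$$\{u,v\ge0,\ \ (3+p)u+(3+q)v\le4\}.$$

The ratio of its area to that of $\Delta$ is

$$\frac{16}{(3+p)(3+q)}\le\frac{16}{9+3(p+q)}\le\frac89.\qquad\square$$
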